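\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,sort,comma,numbers]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\RPP}{\mathrm{RPP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\inv}{\mathrm{inv}}

\begin{document}

\title{Parity Priority: A Deterministic Truthful Mechanism that Halves the
Average-case Loss of Random Priority in Oversubscribed Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random priority is the standard truthful mechanism for one-sided matching, and a series of equivalence theorems suggests that every deterministic, truthful and Pareto efficient mechanism performs like it on average. We show that this fails when there are sufficiently many more agents than items. Let $n$ agents rank $m$ items independently and uniformly at random. Under random priority, the matched agents give their items an average rank of $\ln m+O(1)$. We introduce \emph{parity priority}, a deterministic, truthful, Pareto efficient and polynomial-time mechanism whose average rank is $(\frac12+o(1))\ln m$ whenever $n-m\ge m^{1-o(1)}$. For uniform values it halves the welfare loss. The mechanism promises an item to two agents, and chooses between them by the sign of a permutation.

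Parity priority can be manipulated by coalitions. For average ranks truncated at $k\le\exp(\frac13\sqrt{\ln m})$, we prove that this is unavoidable: for all $n\ge m$, random priority is optimal up to an additive constant among lotteries over group-strategyproof mechanisms that assign every item, whether or not they are efficient. In particular, all such lotteries have average rank $\Omega(\sqrt{\log m})$.
\end{abstract}

\section{Introduction}

In the one-sided matching problem, indivisible items are assigned without payments to agents who have private preferences and need one item each. The usual solution is \emph{random priority}: the agents are put in a random order, and each takes her favourite remaining item. This is a lottery over deterministic mechanisms, the serial dictatorships, each of which is truthful and Pareto efficient. An agent therefore has no reason to lie even if she knows the result of the lottery.

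Filos-Ratsikas, Frederiksen and Zhang \cite{FFZ} proved that the worst-case approximation ratio of random priority for social welfare is $\Theta(\sqrt n)$, and that no truthful mechanism is asymptotically better. Deng, Gao and Zhang \cite{DGZ} introduced smoothed and average-case approximation ratios, and showed that both are constant for random priority. Their work explains why the mechanism does well on typical inputs. It leaves open whether a different mechanism would do better there.

The evidence has pointed to a negative answer. Mechanisms that look quite unlike serial dictatorship, such as top trading cycles, turn out to have exactly its average performance \cite{Knuth,AS,Bade}. In a uniformly random market with $m$ items, they give a matched agent an item of rank about $\ln m$ on average, while the optimal matching achieves a constant. This gap has been interpreted as the cost of strategyproofness \cite{OK}. We ask the following question.

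\vspace{3mm}
\emph{Can a deterministic truthful mechanism be asymptotically better than random priority on average? If so, which property of random priority must it give up?}
\vspace{2mm}

We answer the first part affirmatively for oversubscribed markets, such as housing lotteries, where agents outnumber items. For the second part we prove a lower bound for mechanisms that resist coalitions.

\subsection{Our contribution}

Let there be $n$ agents and $m\le n$ items, and let $d=\min\{m,n-m\}$. All average-case statements assume independent, uniformly random preferences.

\begin{itemize}
\item We construct parity priority, which is deterministic, truthful and Pareto efficient at every profile (Theorem~\ref{thm:mech}).
\item For $d\ge2$, its average rank is $\ln m-\frac12\ln d+\frac12\ln\ln d+O(1)$, against $\ln m+O(1)$ for random priority. When $n\ge2m$, a fraction $5/8+o(1)$ of its matched agents receive their first choice in expectation, against $1/2+o(1)$ (Theorem~\ref{thm:avg}). When $d\ge m^{1-o(1)}$ and values are uniform, the average-case approximation ratio drops from $1+(1+o(1))\frac{\ln m}{m}$ to $1+(\frac12+o(1))\frac{\ln m}{m}$ (Corollary~\ref{cor:ratio}).
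\item Truncate ranks at $k$, where $2\le k\le\exp(\frac13\sqrt{\ln m})$. Every lottery over group-strategyproof mechanisms that assign all items has average truncated rank at least $\ln k-o(1)$ (Theorem~\ref{thm:lower}). Random priority achieves at most $\ln k+1$. Parity priority achieves at most $\frac12\ln k+\frac12\ln\ln k+O(1)$ when $n\ge2m$.
\end{itemize}

\noindent
Thus truthfulness and Pareto efficiency do not determine the rank distribution of a deterministic mechanism, even asymptotically.

The logarithmic loss of random priority is due to the late agents, who have few items left to choose from. Items stay available longer if each is promised to two agents, one of whom will receive it. If truthfulness in expectation were enough, we could toss a coin for each item, and could just as well promise it to more than two agents. Once the coins are fixed, however, an agent should ask for an item whose coin favours her. A deterministic rule has to decide whether an agent wins without knowing what she asks for, and must still produce exactly one winner in every pair. We show that the sign of a suitable permutation does this.

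Two restrictions should be kept in mind. When $n=m$, parity priority is serial dictatorship and gains nothing. The lower bound does cover $n=m$, but for untruncated ranks it gives only $\Omega(\sqrt{\log m})$.

\subsection{Related work}

The average-case analysis of \cite{DGZ} was extended to other value distributions by Gao and Zhang \cite{GZ}. Knuth \cite{Knuth} computed the rank distribution of random priority. Nikzad \cite{Nikzad} and Ortega and Klein \cite{OK} contrast its logarithmic average with the constant average of the optimal matching.

Knuth \cite{Knuth} and Abdulkadiro\u{g}lu and S\"onmez \cite{AS} showed that top trading cycles from random endowments is equivalent to random priority. Bade \cite{Bade} extended this to all Pareto efficient group-strategyproof mechanisms, a class characterized by Pycia and \"Unver \cite{PU}. Our lower bound uses neither efficiency nor a characterization. Large-market equivalences are proved in \cite{LP,Pycia} under regularity conditions that limit the influence of a single agent. Parity priority falls outside these results, because one report can change who wins almost every item. The payoff equivalence of Che and Tercieux \cite{CT} concerns the first-order term of welfare, and is consistent with our results.

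Among mechanisms that are truthful only in expectation, random priority is known not to be the only fair and ex-post efficient one \cite{Erdil,BE,BH}. Such mechanisms need not be lotteries over deterministic truthful ones \cite{PUdec}. The closest work to ours is \cite{Corr}, which improves on random priority when agents outnumber items by modifying the final allocation decision. Under uniform preferences, its gain in expected rank per agent is at most $(m+1)/(12n)$. For $n=2m$, our gain per agent is $(\frac14+o(1))\ln m$.

Our parity rule adapts the solution of a folklore hat puzzle. Players see one another's numbers but not their own, and use the sign of a permutation to choose colours that alternate in sorted order. The additional difficulty here is that one agent's choice changes the choices of those after her. Hat puzzles were used to derandomize auctions by Aggarwal et al.\ \cite{Agg}. That extra copies of items make random priority more efficient is the theme of \cite{CK}. Our average-case calculation is a version of the double dixie cup problem \cite{NS}, and our lower bound extends the coupon-collector argument of Wilson \cite{Wilson}.

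\section{Preliminaries}

There are $n$ agents and $m\le n$ items. Agent $i$ has a value $a_{ij}\in(0,1]$ for item $j$, and value $0$ for remaining unmatched. Her values are distinct, so they induce a strict ranking of the items. The model of \cite{DGZ} has as many items as agents. Ours is obtained from it by making $n-m$ of the items publicly worthless and dropping the unit-range normalization.

A \emph{deterministic mechanism} maps each profile of rankings to a matching in which every item is assigned. It is \emph{truthful} if no agent can gain by changing her report, whatever the others report. It is \emph{group-strategyproof} if no set of agents can change their reports so that none of them loses and one of them gains. It is \emph{Pareto efficient} if no other matching ever makes some agent better off and none worse off. A lottery over deterministic truthful mechanisms is called \emph{universally truthful}. \emph{Serial dictatorship} lets the agents choose in a fixed order until the items run out. Random priority ($\RP$) draws this order uniformly at random.

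\subsection{Average-case measures}

In all average-case statements, the entries of $\mathrm A=[a_{ij}]$ are independent and uniform on $(0,1)$, so the rankings are independent and uniform. Let $SW_{\M}(\mathrm A)$ be the sum of the agents' values under mechanism $\M$, averaged over its lottery if it has one. Let $SW_{\OPT}(\mathrm A)$ be the maximum over all matchings. Following \cite{DGZ}, the average-case approximation ratio is
\[
r_{\text{average}}(\M)=\E\left[\frac{SW_{\OPT}(\mathrm A)}{SW_{\M}(\mathrm A)}\right].
\]
The \emph{loss} of $\M$ is $L_{\M}=m-SW_{\M}$. For a matched agent $i$, let $r_i$ be the position of her item in her ranking. The \emph{average rank} and the \emph{average rank truncated at $k$} are
\[
\rho(\M)=\frac1m\,\E\sum_{i\text{ matched}}r_i,
\qquad
\rho_k(\M)=\frac1m\,\E\sum_{i\text{ matched}}\min\{r_i,k\}.
\]
The $r$-th largest of an agent's values is independent of the rankings and has mean $1-r/(m+1)$. Hence
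\begin{equation}\label{eq:lossrank}
\E L_{\M}=\frac{m}{m+1}\,\rho(\M).
\end{equation}

\subsection{The performance of random priority}

Fix a set of $t$ items. In a uniform ranking, the best of them has rank greater than $l$ with probability $\binom{m-t}{l}/\binom ml$. Its expected rank is $(m+1)/(t+1)$, and it is ranked first with probability $t/m$. Under random priority, the matched agents choose from sets of sizes $m,m-1,\ldots,1$. Summing over $t$ gives the following known facts \cite{Knuth}, where $H_k=\sum_{l\le k}1/l$. The expected number of matched agents with rank greater than $l$ is $(m-l)/(l+1)$. The expected number of first choices is $(m+1)/2$. Finally,
\begin{equation}\label{eq:rp}
\E L_{\RP}=H_{m+1}-1,\qquad \rho_k(\RP)\le H_k\le\ln k+1 .
\end{equation}

\section{The Parity Priority Mechanism}

In this section we define the mechanism and prove the properties that hold at every profile. Recall that $d=\min\{m,n-m\}$. For a fixed bit $\varepsilon\in\{0,1\}$, the mechanism $\PP_\varepsilon$ works as follows.

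\begin{enumerate}
\item The first $m-d$ agents take items by serial dictatorship. Renumber the remaining items $1,\ldots,d$. Call the next $2d$ agents \emph{candidates}, and renumber them $1,\ldots,2d$. All later agents stay unmatched.
\item Item $j$ has two \emph{tickets}, numbered $2j-1$ and $2j$. In the \emph{full run}, the candidates move in order. Each chooses her favourite item that still has a ticket, and takes its lowest remaining ticket.
\item For each candidate $i$, repeat Step~2 with $i$ left out. Write down the $2d-1$ ticket numbers in the order in which they are taken, and let $\inv_i$ be the number of inversions of this sequence.
\item Candidate $i$ \emph{wins} if $\inv_i+i\equiv\varepsilon\pmod2$. A winner receives the item whose ticket she holds in the full run. The other candidates stay unmatched.
\end{enumerate}

\emph{Random parity priority} ($\RPP$) orders the agents uniformly at random, draws $\varepsilon$ uniformly, and runs $\PP_\varepsilon$.

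All $2d$ tickets are taken in the full run, so each of the $d$ items has two ticket holders. The following lemma shows that the outcome is a matching.

\begin{lemma}\label{lem:parity}
At every profile, exactly one of the two ticket holders of each item wins.
\end{lemma}

\begin{proof}
Suppose that candidates $i<i'$ take tickets $2j-1$ and $2j$ in the full run. Let $\alpha$ be the sequence of tickets taken before $i$ in that run, and let $\beta$ be the sequence taken strictly between $i$ and $i'$. The run without $i'$ begins with $\alpha,\,2j-1,\,\beta$.

The run without $i$ also begins with $\alpha$. In the full run, item $j$ still had a ticket when each candidate between $i$ and $i'$ moved, and none of them chose it. By induction, these candidates face the same sets of available items in the run without $i$, and take the same tickets $\beta$. Candidate $i'$ also faces the same set. She chooses item $j$, and now takes ticket $2j-1$.

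At this point the runs without $i$ and without $i'$ have used the same set of tickets, and the same candidates remain. They therefore continue with the same sequence $\gamma$. The two sequences are
\[
(\alpha,\,\beta,\,2j-1,\,\gamma)\qquad\text{and}\qquad(\alpha,\,2j-1,\,\beta,\,\gamma).
\]
They differ by $|\beta|=i'-i-1$ adjacent transpositions. Hence
\[
(\inv_{i'}+i')-(\inv_i+i)\equiv(i'-i-1)+(i'-i)\equiv1\pmod 2. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mech}
For all $n\ge m$ and $\varepsilon\in\{0,1\}$, the deterministic mechanism $\PP_\varepsilon$ is truthful and Pareto efficient, and runs in polynomial time. Consequently, $\RPP$ is universally truthful, ex-post Pareto efficient and anonymous. At every profile, $\RPP$ gives each agent at least half of her expected utility under $\RP$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:parity}, every item is assigned to exactly one agent. The mechanism consists of $2d+2$ serial runs, so it takes polynomial time.

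\emph{Truthfulness.} Each agent in Step~1 receives her favourite item from a set that does not depend on her report. Whether candidate $i$ wins is computed without her report. If she wins, she receives her favourite among the items that have a ticket at her turn, and this set depends only on earlier agents. Everyone else is unmatched regardless of the reports.

\emph{Efficiency.} Suppose a winner prefers item $j$ to her own. Then either $j$ was taken in Step~1, or both of its tickets were taken before her turn and it goes to an earlier winner. The outcome is therefore that of the serial dictatorship which lists the agents of Step~1, then the winners in order, and then the rest. Such an outcome is Pareto efficient.

\emph{Comparison with $\RP$.} Fix the order of the agents, and compare the full run with serial dictatorship. The agents of Step~1 are treated alike, and serial dictatorship gives nothing to anyone after candidate $d$. We claim that, for $i\le d$, every item that has lost a ticket to one of the first $i$ candidates has also been taken by one of them in serial dictatorship. Suppose this holds for $i-1$. Then every item available to $i$ in serial dictatorship still has its tickets, so her choice in the full run is at least as good. That choice is either already taken in serial dictatorship or is her choice there too, which proves the claim for $i$. She receives it for exactly one of the two values of $\varepsilon$.
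\end{proof}

By the last statement, worst-case and smoothed welfare guarantees for $\RP$ carry over to $\RPP$ up to a factor of $2$.

As an example, let $m=2$, $n=4$ and $\varepsilon=0$. Suppose agents $1,2,3$ prefer item $1$ and agent $4$ prefers item $2$. All four sequences in Step~3 equal $(1,2,3)$, so agents $2$ and $4$ win. If agent $1$ reverses her report, the sequences become $(1,2,3)$, $(3,1,4)$, $(3,1,4)$ and $(3,1,2)$, so agents $3$ and $4$ win. Agent $1$ is still unmatched, but she has moved item $1$ from agent $2$ to agent $3$. Thus the mechanism is not group-strategyproof.

\section{Average-case Analysis}

In this section we compute the performance of parity priority on random profiles. Firstly, we express an arbitrary rank statistic as an integral. Let $p(\tau)=(1+\tau)e^{-\tau}$, and let $X_\tau$ be binomial with parameters $d$ and $p(\tau)$. Let $T_i$ be the number of items that have a ticket when candidate $i$ moves in the full run.

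\begin{lemma}\label{lem:stat}
Let $\varphi$ be a function on $\{1,\ldots,m\}$. Let $\Phi(t)$ be the expectation of $\varphi$ at the rank of the best of $t$ fixed items, with $\Phi(0)=0$. Under $\RPP$,
\begin{equation}\label{eq:stat}
\E\sum_{i\text{ matched}}\varphi(r_i)
=\sum_{t=d+1}^m\Phi(t)+\frac12\,\E\sum_{i=1}^{2d}\Phi(T_i)
=\sum_{t=d+1}^m\Phi(t)+\frac12\int_0^\infty\E\big[X_\tau\Phi(X_\tau)\big]\,d\tau .
\end{equation}
If $0\le\varphi\le1$, the same expectation under $\PP_0$ or $\PP_1$ differs from \eqref{eq:stat} by at most $1/2$.
\end{lemma}

\begin{proof}
The agents are identically distributed, so we may fix their order. Each agent's ranking is independent of the set from which she chooses, and each candidate wins for exactly one value of $\varepsilon$. This gives the first equality.

Each candidate chooses uniformly among the items that have a ticket. We can generate these choices by giving the $d$ items independent Poisson clocks of rate $1$, and removing a ticket at each of an item's first two rings. The number of items with a ticket at time $\tau$ is then distributed as $X_\tau$. Given the past, the wait for the $i$-th removal has mean $1/T_i$. This gives the second equality.

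For the last statement, assume $d\ge1$. With probability $1-1/d$, candidates $1$ and $2$ choose different items. On this event, exchange their rankings. The exchange preserves both the event and the distribution, and every ranking keeps its ticket in the full run. For $i\ge3$, it transposes the first two entries of the sequence that defines $\inv_i$. Each of the two exchanged rankings keeps its value of $\inv$, while its index changes by one. So every ranking changes from winning to losing or conversely, and $\PP_0$ produces the same multiset of ranks after the exchange as $\PP_1$ did before it.

Outside this event, the sums under $\PP_0$ and $\PP_1$ differ by at most $d$. Their expectations therefore differ by at most $1$, and \eqref{eq:stat} is their average.
\end{proof}

Secondly, we estimate the integrals that arise.

\begin{lemma}\label{lem:int}
For $u\ge2$, let $\tau_u$ be the solution of $u\,p(\tau)=1$. Then $\tau_u=\ln u+\ln\ln u+O(1)$, and
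\[
\int_0^\infty\min\{1,u\,p(\tau)\}\,d\tau\le\tau_u+2,
\qquad
\int_0^{\tau_u}\Big(1-\frac1{u\,p(\tau)}\Big)\,d\tau\ge\tau_u-2 .
\]
\end{lemma}

\begin{proof}
The function $p$ decreases from $1$ to $0$, and $\tau_u=\ln u+\ln(1+\tau_u)$. This gives the estimate of $\tau_u$. We also have $\int_0^\infty p=2$ and $p(\tau+\tau')\le p(\tau)p(\tau')$. Hence $u\,p(\tau)\le p(\tau-\tau_u)$ for $\tau\ge\tau_u$, and $1/(u\,p(\tau))\le p(\tau_u-\tau)$ for $\tau\le\tau_u$. Integrating gives the two inequalities.
\end{proof}

We can now prove the main result. All constants in the $O(1)$ terms are absolute.

\begin{theorem}\label{thm:avg}
Let the values be independent and uniform, let $d=\min\{m,n-m\}$, and let $\M$ be $\PP_0$, $\PP_1$ or $\RPP$.
\begin{enumerate}
\item[(a)] For every $l$, the expected number of agents who receive one of their first $l$ choices is at least as large under $\RPP$ as under $\RP$.
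\item[(b)] If $d\ge2$, then both $\E L_{\M}$ and $\rho(\M)$ equal
\[
\ln m-\tfrac12\ln d+\tfrac12\ln\ln d+O(1).
\]
\item[(c)] If $n\ge2m$, then the expected number of first choices is $(5m+3)/8$ under $\RPP$, and is within $1/2$ of this under $\PP_0$ and $\PP_1$. Moreover, $\rho_k(\M)\le\frac12\ln k+\frac12\ln\ln k+O(1)$ for $2\le k\le m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\varphi$ be the indicator of $r\le l$, so that $\Phi$ is nondecreasing. When candidate $i$ moves, $2d-i+1$ tickets remain, with at most two on each item. Hence $T_{2s-1},T_{2s}\ge d-s+1$ for $s=1,\ldots,d$. So \eqref{eq:stat} is at least $\sum_{t=1}^m\Phi(t)$, which is the value for $\RP$.

(b) Let $\varphi(r)=r/(m+1)$, so that $\Phi(t)=1/(t+1)$. By \eqref{eq:lossrank} and Lemma~\ref{lem:stat},
\[
\E L_{\M}=H_{m+1}-H_{d+1}+\frac12\int_0^\infty\E\Big[\frac{X_\tau}{X_\tau+1}\Big]\,d\tau+O(1).
\]
The integrand is nonnegative and at most $\min\{1,d\,p(\tau)\}$. It is also at least $1-1/(d\,p(\tau))$, because
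\[
\E\Big[\frac1{X_\tau+1}\Big]=\frac{1-(1-p(\tau))^{d+1}}{(d+1)\,p(\tau)} .
\]
By Lemma~\ref{lem:int}, the integral is $\ln d+\ln\ln d+O(1)$. Since $H_{m+1}-H_{d+1}=\ln m-\ln d+O(1)$, the formula for $\E L_{\M}$ follows. The formula for $\rho(\M)$ then follows from \eqref{eq:lossrank}.

(c) Now $d=m$. For first choices we have $\Phi(t)=t/m$. Using $\int_0^\infty p^2=5/4$, we find that \eqref{eq:stat} equals
\[
\frac1{2m}\int_0^\infty\big(m(m-1)p(\tau)^2+m\,p(\tau)\big)\,d\tau
=\frac12\Big(\frac54(m-1)+2\Big)=\frac{5m+3}8 .
\]
For $\varphi(r)=\min\{r,k\}$ we have $t\,\Phi(t)\le\min\{kt,m+1\}$. Therefore
\[
\rho_k(\RPP)\le\frac{m+1}{2m}\int_0^\infty\min\{1,k\,p(\tau)\}\,d\tau\le\frac12\tau_k+O(1).
\]
Lemma~\ref{lem:stat}, applied to $\varphi/k$, shows that $\rho_k(\PP_\varepsilon)$ exceeds $\rho_k(\RPP)$ by at most $k/(2m)$.
\end{proof}

Finally, we translate the loss into the expectation of the ratio.

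\begin{corollary}\label{cor:ratio}
Let the values be independent and uniform, and let $m\to\infty$ with $n-m\ge m^{1-o(1)}$. For $\M\in\{\PP_0,\PP_1,\RPP\}$,
\[
r_{\text{average}}(\M)=1+\Big(\frac12+o(1)\Big)\frac{\ln m}m,
\qquad\text{whereas}\qquad
r_{\text{average}}(\RP)=1+(1+o(1))\frac{\ln m}m .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:rp} and Theorem~\ref{thm:avg}(b), it suffices to show that each of the four mechanisms has ratio $1+(\E L+O(1))/m$, where $L$ is its loss.

Karp \cite{Karp} proved that the minimum-cost assignment in an $m\times m$ matrix of independent uniform costs has expected cost at most $2$. Applying this to the first $m$ agents gives $\E L_{\OPT}\le2$. Since $SW_{\OPT}/SW\ge1+(L-L_{\OPT})/m$, the lower bound follows.

For the upper bound we estimate $\E[m/SW]$. By Jensen's inequality, it is enough to treat serial dictatorship and $\PP_\varepsilon$. The loss is at most the sum of $1-a_{ij}$ over all choices made, including those of losing candidates. Since $e^x\le1+2x$ on $[0,1]$, a choice from $t$ items satisfies $\E\,e^{1-a_{ij}}\le e^{2/(t+1)}$ conditionally on the earlier agents' values. In the deterministic lower bounds on $t$ from the proof of Theorem~\ref{thm:avg}(a), each of $1,\ldots,m$ occurs at most twice. Hence $\E\,e^{L}\le e^{4H_m}=O(m^4)$. It follows that $\E L^2=O(\log^2m)$ and $\Pr[L>m/2]=O(m^4e^{-m/2})$.

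When $L\le m/2$, we have $m/SW\le1+L/m+2L^2/m^2$. For $m\ge3$, the welfare is always at least the third smallest of the values of the first $m+d$ agents. The third smallest of $N$ uniform variables has inverse square of mean $N(N-1)/2$, so $\E[SW^{-2}]=O(m^4)$. By the Cauchy--Schwarz inequality, the event $L>m/2$ contributes $o(1/m)$ to $\E[m/SW]$.
\end{proof}

\section{A Lower Bound for Group-strategyproof Mechanisms}

In this section we show that the improvement in Theorem~\ref{thm:avg}(c) for truncated ranks is not available to group-strategyproof mechanisms.

\begin{theorem}\label{thm:lower}
There is a constant $m_0$ such that the following holds for all $n\ge m\ge m_0$ and all integers $k$ with $2\le k\le\exp(\frac13\sqrt{\ln m})$. Let $\M$ be a lottery over deterministic group-strategyproof mechanisms that assign every item. Under independent uniform rankings,
\[
\rho_k(\M)\ge\ln k-m^{-1/6}.
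\]
In particular, $\rho_k(\M)\ge\rho_k(\RP)-2$ and $\rho(\M)\ge\frac13\sqrt{\ln m}-1$.
\end{theorem}

By linearity we may assume that $\M$ is deterministic. If $\M$ read the rankings from the top, one entry at a time, it would face a coupon-collector problem, since it must see every item. We cannot assume that it works in this way. We use the following weaker property, which comes from the standard fact that group-strategyproof mechanisms are non-bossy \cite{Papai}.

Given a profile, define its \emph{cell} to be the set of profiles in which each matched agent $i$ has the same first $r_i$ items in the same order. The rankings of unmatched agents are unrestricted.

\begin{lemma}\label{lem:cell}
The outcome of $\M$ is constant on each cell, and the cells partition the set of profiles.
\end{lemma}

\begin{proof}
Change the ranking of one agent $i$ within the cell. If she was unmatched, truthfulness implies that she stays unmatched. If she was matched, truthfulness at the old profile implies that she does not get one of her first $r_i-1$ items. Truthfulness at the new profile implies that she gets one of her first $r_i$. So her outcome is unchanged in both cases.

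If the outcome of another agent changed, that agent would strictly prefer one of the two profiles. Together with $i$, she could then manipulate at the other. So the whole matching is unchanged. Changing the rankings one at a time proves the first statement. Every profile in a cell therefore defines that same cell, which proves the second.
\end{proof}

We generate the rankings from independent Poisson processes $\Pi_{ij}$ of rate $1/m$ on $(0,\infty)$. Agent $i$ ranks the items in the order of the first points of $\Pi_{i1},\ldots,\Pi_{im}$. Let $s_i$ be the first point of $\Pi_{ij}$ if she receives item $j$, and let $s_i=0$ if she is unmatched. For $x\ge0$, define
\[
C(x)=\frac1m\sum_i\min\{s_i,x\},
\qquad
N_j(x)=\sum_i\big|\Pi_{ij}\cap(0,\min\{s_i,x\}]\big| .
\]
Exactly $m$ agents are matched, so $C(x)\le x$. If $N_j(x)=0$, then the agent who receives $j$ has $s_i>x$. Hence, at all but finitely many $x$,
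\begin{equation}\label{eq:deriv}
C'(x)=\frac1m\,\big|\{i:s_i>x\}\big|\ \ge\ \frac1m\,\big|\{j:N_j(x)=0\}\big| .
\end{equation}
We will show that the right-hand side is essentially at least $e^{-C(x)}$. The first step is a likelihood-ratio identity in the style of Wald.

\begin{lemma}\label{lem:wald}
For every $x\ge0$ and all complex $z_1,\ldots,z_m$,
\[
\E\prod_{j=1}^m z_j^{N_j(x)}e^{(1-z_j)C(x)}=1 .
\]
\end{lemma}

\begin{proof}
Suppose first that all $z_j$ are positive reals. Let $\Pr'$ be the law under which $\Pi_{ij}$ has rate $z_j/m$ on $(0,x]$ and rate $1/m$ afterwards. Fix a cell. For an agent $i$ who is matched in this cell, let $\sigma_i$ be the time at which her $r_i$-th distinct item first appears. For an unmatched agent, let $\sigma_i=0$. Then $\sigma_i$ is a stopping time for agent $i$'s own processes. The cell is an intersection $\bigcap_iB_i$, where $B_i$ is determined by agent $i$'s processes up to time $\sigma_i$.

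The likelihood ratio of her processes is a martingale that is constant after time $x$. Optional stopping gives
\[
{\Pr}'[B_i]=\E\Big[\mathbf 1_{B_i}\prod_j z_j^{|\Pi_{ij}\cap(0,\min\{\sigma_i,x\}]|}\,e^{(1-z_j)\min\{\sigma_i,x\}/m}\Big].
\]
The agents are independent under both laws, and $\sigma_i=s_i$ on the cell. Multiply over the agents and sum over the cells. By Lemma~\ref{lem:cell}, the left-hand sides add up to $1$, which gives the identity.

Each $N_j(x)$ is at most the Poisson variable $\sum_i|\Pi_{ij}\cap(0,x]|$, and $C(x)\le x$. The expectation is therefore an entire function of $(z_1,\ldots,z_m)$, and the identity extends to complex values.
\end{proof}

Next we show that the low-order empirical moments of the counts $N_j(x)$ are close to those of a Poisson distribution with mean $C(x)$. Define real random variables $W_l(x)$ by the power series
\begin{equation}\label{eq:series}
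\frac1m\sum_{j=1}^m(1+w)^{N_j(x)}\,e^{-wC(x)}=1+\sum_{l\ge1}W_l(x)\,w^l .
\end{equation}

\begin{lemma}\label{lem:moments}
For $0\le x\le k$ and $l\ge1$, we have $\E\,W_l(x)^2\le e\,k^l/m$.
\end{lemma}

\begin{proof}
We omit the argument $x$. For complex $w$, let $G_j=(1+w)^{N_j}e^{-wC}$. Lemma~\ref{lem:wald} gives $\E G_j=1$, and $\E[G_j\overline{G_{j'}}]=1$ for $j\ne j'$. With $z=|1+w|^2$, it also gives
\[
\E|G_j|^2=\E\big[z^{N_j}e^{(1-z)C}e^{|w|^2C}\big]\le e^{|w|^2k}.
\]
Hence $\E\big|\frac1m\sum_jG_j-1\big|^2\le e/m$ on the circle $|w|=k^{-1/2}$. Averaging over this circle and applying Parseval's identity, we get $\sum_{l\ge1}k^{-l}\,\E W_l^2\le e/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K=\ln k$, and let $b$ be the odd integer with $5K\le b+1<5K+2$. Multiplying \eqref{eq:series} by $e^{wC}$ and comparing coefficients gives
\[
\frac1m\sum_j\binom{N_j}{t}=\frac{C^t}{t!}+\sum_{l=1}^tW_l\,\frac{C^{t-l}}{(t-l)!}.
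\]
Since $b$ is odd, Bonferroni's inequality gives $\mathbf 1[N_j=0]\ge\sum_{t=0}^b(-1)^t\binom{N_j}t$. Combining this with \eqref{eq:deriv} and Taylor's theorem for $e^{-C}$, we obtain
\begin{equation}\label{eq:ode}
C'\ \ge\ e^{-C}-\frac{C^{b+1}}{(b+1)!}-e^{C}\sum_{l=1}^b|W_l| .
\end{equation}

Suppose that $C(k)\le K$. Then for all $x\le k$ we have $e^{C(x)}\le k$ and
\[
\frac{C(x)^{b+1}}{(b+1)!}\le\Big(\frac{eK}{b+1}\Big)^{b+1}\le\Big(\frac e5\Big)^{5K}\le k^{-3}.
\]
Multiply \eqref{eq:ode} by $e^{C}$ and integrate over $[0,k]$. This gives
\[
k-1\ \ge\ e^{C(k)}-1\ \ge\ k-\frac1k-Y,
\qquad\text{where}\quad
Y=k^2\int_0^k\sum_{l=1}^b|W_l(x)|\,dx .
\]
So $C(k)\le K$ implies $Y\ge1/2$. By Markov's inequality and Lemma~\ref{lem:moments},
\[
\Pr[C(k)\le K]\le2\,\E Y\le2k^3b\sqrt{\frac{e\,k^b}m}
\le\frac{\exp\big(\frac52K^2+O(K)\big)}{\sqrt m}.
\]
Since $K^2\le\frac19\ln m$, this is at most $m^{-2/9+o(1)}$, which is below $m^{-1/5}$ for large $m$. Therefore $\E\,C(k)\ge(1-m^{-1/5})\ln k$.

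It remains to pass from times to ranks. The sorted first points of an agent's processes are independent of the rankings. So, given the rankings, $s_i$ has mean $\sum_{l=0}^{r_i-1}m/(m-l)$ for a matched agent $i$. This is at most $r_i\,m/(m-k)$ when $r_i\le k$. In all cases, the conditional mean of $\min\{s_i,k\}$ is at most $\frac m{m-k}\min\{r_i,k\}$. For large $m$ we conclude that
\[
\rho_k(\M)\ge\Big(1-\frac km\Big)\E\,C(k)\ge\Big(1-\frac km\Big)\big(1-m^{-1/5}\big)\ln k\ge\ln k-m^{-1/6}.
\]
The comparison with $\RP$ follows from \eqref{eq:rp}. The bound on $\rho(\M)$ follows by taking the largest admissible $k$.
\end{proof}

\section{Conclusion and Discussion}

In uniformly random markets with $n-m\ge m^{1-o(1)}$, a deterministic, truthful and Pareto efficient mechanism has asymptotically half the loss of random priority. It lets agents change the outcomes of others without changing their own. Theorem~\ref{thm:lower} shows that, for ranks truncated in the stated range, no group-strategyproof mechanism achieves such a gain.

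Several questions remain open. Firstly, we do not know whether a deterministic truthful mechanism can beat random priority by a constant factor when $n=m$. Our construction relies on the losing candidates being unmatched. If they went on to compete for other items, they could profit from changing who else loses. Secondly, we do not know whether the factor $1/2$ is optimal, for instance when $n=O(m)$. The sign of a permutation takes only two values, so the parity rule has no direct analogue for three tickets per item. Thirdly, the optimal untruncated average rank of group-strategyproof mechanisms lies between $\frac13\sqrt{\ln m}-1$ and $\ln m+O(1)$. Our proof uses about $\ln k$ moments, each of which costs a factor $k$ in variance, so closing this gap needs a different argument.

\end{document}
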